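\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\cP{\mathcal{P}}
\newcommand\cB{\mathcal{B}}
\newcommand\cW{\mathcal{W}}
\newcommand\sB{\mathsf{B}}
\newcommand\MT{\mathsf{MT}}
\newcommand\dd{\mathbf{d}}
\newcommand\eps{\varepsilon}
\newcommand\sbm{\pi^{SBM}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mcov}{MCov}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dom}{dom}

\title{Bass martingales with given marginals: duality and connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual functional of the martingale Benamou--Brenier problem between $\mu\leq_c\nu$ is defined, on convex functions which need not be integrable, with the help of an auxiliary martingale transport $\pi$. Schachermayer and Siorpaes studied the convergence of its optimising sequences. A recent example of Beiglb\"ock, Hasenbichler and Pammer implies that in dimension $d\geq2$ the choice of $\pi$ matters. We determine what the dual problem computes for each $\pi$. There is a matching primal problem with no duality gap, and the dual problem is attained exactly when the primal solution is a Bass martingale from $\mu$ to $\nu$. Every Bass martingale arises in this way. We deduce that every Bass martingale can be deformed into Stretched Brownian Motion through Bass martingales with the same marginals and strictly increasing value. An irreducible pair therefore admits either one Bass martingale or a path-connected continuum of them.
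\end{abstract}

\section{Introduction}

To calibrate the Bass local volatility model \cite{CoHe21} to option prices at two consecutive maturities, one looks for a convex function $v:\R^d\to\R$ and a Brownian motion $B$, with arbitrary initial law, such that
\[
M_t=\E[\nabla v(B_1)\mid B_t],\qquad t\in[0,1],
\]
has prescribed laws $\mu$ and $\nu$ at times $0$ and $1$. Such an $M$ is called a Bass martingale. The reason for preferring this model is variational. The martingale from $\mu$ to $\nu$ which is closest to Brownian motion is the Stretched Brownian Motion (SBM) of \cite{BBHK20,HuTr19}, and if $(\mu,\nu)$ is irreducible then it is a Bass martingale \cite{BBST23}.

The converse was recently disproved. For every $d\geq2$, Beiglb\"ock, Hasenbichler and Pammer constructed a Bass martingale which is not the SBM between its marginals \cite[Theorem 1.1]{BHP26}. The calibration problem can thus have several solutions. In this paper we describe all of them, for arbitrary marginals with finite second moments.

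Our starting point is the work of Schachermayer and Siorpaes \cite{ScSi25} on dual optimising sequences. Their dual functional is written in terms of a martingale transport $\pi$ which is left unspecified, and their proof localises the problem along the kernel of SBM. \emph{What do optimising sequences converge to for a given $\pi$, and what does the localisation produce if it is carried out along $\pi$?} We show that both procedures select the same Bass martingale, and that $\pi$ plays the role of a boundary condition.

\medskip
We need some notation. Let $\cP_2$ be the set of probabilities on $\R^d$ with finite second moment, and $\cP_2^x$ the subset of those with barycentre $x$. We write $p(f)=\int f\,dp$, and $Z$ always has the standard Gaussian law $\gamma$. Fix $\mu\leq_c\nu$ in $\cP_2$, and let $\MT(\mu,\nu)$ be the set of martingale transports $\pi(dx,dy)=\mu(dx)\pi_x(dy)$ from $\mu$ to $\nu$. Let $C$ be the closed convex hull of $\spt\nu$. Passing to its affine hull, we may suppose that its interior $I$ is not empty. We assume throughout that
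\begin{equation}\label{eq:standing}
\mu(I)=1 .
\end{equation}
Let $\mcov(p,\gamma)$ be the maximum of $\E\ip YZ$ over all couplings with $Y\sim p$, and set
\[
P(\pi):=\int\mcov(\pi_x,\gamma)\,\mu(dx),\qquad D(\mu,\nu):=\max_{\pi\in\MT(\mu,\nu)}P(\pi).
\]
The unique maximiser $\sbm$ is the joint law of the endpoints of SBM \cite[Theorem 2.2]{BBHK20}.

We call $\beta\in\MT(\mu,\nu)$ a \emph{Bass transport}, and write $\beta\in\cB(\mu,\nu)$, if there is a convex $v:\R^d\to\R$ such that, for $\mu$ a.e.~$x$, $\beta_x$ is the law of $\nabla v(\zeta+Z)$ for some $\zeta=\zeta(x)$. These are the joint laws of the endpoints of Bass martingales; see \cite[Proposition 2.1]{BHP26}. The conjugate $v^*$, which is unique up to affine functions, is the \emph{potential} of $\beta$.

We call $\pi\in\MT(\mu,\nu)$ \emph{spanning} if the closed convex hull of $\spt\pi_x$ equals $C$ for all $x$ in a set of positive $\mu$-measure. Translates of $\gamma$ are equivalent, so for a Bass transport almost every $\beta_x$ is equivalent to $\nu$. Hence Bass transports are spanning, and the existence of one implies both irreducibility and \eqref{eq:standing}. In particular \eqref{eq:standing} holds for every irreducible pair.

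A Borel convex function $\psi:\R^d\to(-\infty,\infty]$ is \emph{admissible} if it is $\mu$ a.s.~finite. Following \cite{BBST23,ScSi25}, but keeping track of $\pi$, we put
\begin{align}
\varphi^\psi(x)&:=\inf_{p\in\cP_2^x}\big(p(\psi)-\mcov(p,\gamma)\big),\label{eq:phi}\\
\cD_\pi(\psi)&:=\int\big(\pi_x(\psi)-\varphi^\psi(x)\big)\,\mu(dx),\qquad
D_\pi:=\inf_{\psi\text{ admissible}}\cD_\pi(\psi).\label{eq:dual}
\end{align}
We have $\cD_\pi=J_\pi+R$, where
\[
J_\pi(\psi):=\int\big(\pi_x(\psi)-\psi(x)\big)\,\mu(dx),\qquad R(\psi):=\int(\psi-\varphi^\psi)\,d\mu .
\]
Both terms lie in $[0,\infty]$ and are unchanged when an affine function is added to $\psi$.

The \emph{Jensen gap} $J_\pi(\psi)$ does not depend on $\pi$ if $\psi\in L^1(\nu)$, or if $d=1$ \cite{BeJu16,BNT17}. In general it does \cite[Lemma 1.4]{BHP26}, and this is the source of the counterexample mentioned above. In particular the statement, recalled in \cite{ScSi25}, that the infimum in \eqref{eq:dual} is the same for all $\pi$ needs a restriction such as $\psi\in L^1(\nu)$. In \cite{BHP26} the dependence is removed by passing to $\sup_\pi\cD_\pi$. We keep it instead, and compare transports by
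\[
\rho\preceq\pi\quad:\Longleftrightarrow\quad J_\rho(\psi)\leq J_\pi(\psi)\ \text{ for all admissible }\psi .
\]
Finally, we measure the distance between two transports with first marginal $\mu$ by $\dd(\rho,\rho'):=\int\cW_1(\rho_x,\rho'_x)\,\mu(dx)$. Convergence for $\dd$ implies weak convergence.

\begin{theorem}\label{th:dual}
Let $\pi\in\MT(\mu,\nu)$.
\begin{enumerate}
\item\label{it:duality} There is no duality gap, in the sense that
\[
D_\pi=\max\{P(\rho):\rho\in\MT(\mu,\nu),\ \rho\preceq\pi\}.
\]
The maximiser is unique; we denote it by $\sB(\pi)$.
\item\label{it:attain} The following are equivalent: \textup{(a)} the infimum in \eqref{eq:dual} is attained; \textup{(b)} $\sB(\pi)$ is a Bass transport; \textup{(c)} there is a spanning $\rho\in\MT(\mu,\nu)$ with $\rho\preceq\pi$.
\item\label{it:conv} In that case the potential $\psi_\pi$ of $\sB(\pi)$ is, up to affine functions, the only lower semicontinuous minimiser of $\cD_\pi$. If $\cD_\pi(\psi_n)\to D_\pi$, then there are affine $a_n$ such that $\psi_n+a_n\to\psi_\pi$ pointwise on $I\cup C^c$ and in $\nu$-measure.
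\item\label{it:onto} Every Bass transport $\beta$ satisfies $\sB(\beta)=\beta$. Hence
\[
\cB(\mu,\nu)=\{\sB(\rho):\rho\in\MT(\mu,\nu)\text{ spanning}\}.
\]
\item\label{it:local} Let $\pi$ be spanning, and let $K_j\subseteq I$ be increasing compact sets with $0<\mu(K_j)\to1$. Let $\sigma^j$ be the SBM between $\mu_j:=\mu(\,\cdot\mid K_j)$ and $\nu_j:=\int\pi_x\,\mu_j(dx)$. Then
\[
D(\mu_j,\nu_j)\to D_\pi\qquad\text{and}\qquad\int_{K_j}\cW_1\big(\sigma^j_x,\sB(\pi)_x\big)\,\mu(dx)\to0 .
\]
\end{enumerate}
\end{theorem}

For an irreducible pair and $\pi=\sbm$ we have $\sB(\pi)=\sbm$, and item \ref{it:conv} is the convergence in measure of \cite[Theorem 1]{ScSi25}. If $\pi$ is already a Bass transport, the localisation in item \ref{it:local} leaves its kernel unchanged; this case appears in \cite[Lemma 3]{ScSi25} for SBM and in \cite[Theorem 1.5]{BHP26}. The conditions in item \ref{it:attain} can fail for irreducible pairs, as they do for the transport $\pi^0$ of Lemma \ref{le:spiral}.

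The results of \cite{BHP26} show that $\cB(\mu,\nu)$ may contain two elements, relate membership to cyclical monotonicity, and give sufficient conditions for a Bass transport to be optimal. As far as we know, nothing was known about the structure of this set for general marginals. This is the subject of our second theorem.

\begin{theorem}\label{th:arc}
Let $\beta\in\cB(\mu,\nu)$. There is a $\dd$-continuous path
\[
[P(\beta),D(\mu,\nu)]\ni s\longmapsto\beta^s\in\cB(\mu,\nu)
\]
from $\beta$ to $\sbm$ such that $P(\beta^s)=s$ for all $s$. Suitably normalised, the potentials depend continuously on $s$, locally uniformly on $I$.

Consequently, for an irreducible pair, $\cB(\mu,\nu)$ is path-connected, and it either equals $\{\sbm\}$ or has the cardinality of the continuum. The first case occurs if and only if $\sbm\preceq\pi$ for every spanning $\pi\in\MT(\mu,\nu)$.
\end{theorem}

So, unless it is unique, no solution of the calibration problem is isolated, not even SBM. Moreover SBM is the only local maximiser of $P$ among the solutions. The interval of values in Theorem \ref{th:arc} can be almost all of $[0,D(\mu,\nu)]$.

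\begin{proposition}\label{pr:bad}
For every $\eps>0$ there are an irreducible pair $(\mu,\nu)$ on $\R^2$ and $\beta\in\cB(\mu,\nu)$ such that $P(\beta)<\eps D(\mu,\nu)$.
\end{proposition}

\section{Proofs of the main results}

We first state the auxiliary results, whose proofs are given in Section \ref{se:lemmas}. By a \emph{transport from $\mu$} we mean an element of $\MT(\mu,\nu')$ for some $\nu'\in\cP_2$. The quantities $P$, $J$ and $\cD$ make sense for any such $\rho$, and \eqref{eq:phi} gives
\begin{equation}\label{eq:weak}
P(\rho)\leq\cD_\rho(\psi)\qquad\text{for all admissible }\psi .
\end{equation}
Let $q(y):=|y|^2/2$. Since $\ip{y-x}{z}-q(y-x)\leq q(z)$, we have $q-\varphi^q\leq d/2$. Thus $D_\pi\leq\cD_\pi(q)<\infty$.

Let $\Psi$ be the set of lower semicontinuous convex functions $\R^d\to(-\infty,\infty]$ which are finite on $I$. Let $\Psi_0$ consist of those which vanish at $d+1$ fixed affinely independent points of $I$. We give $\Psi$ the metrisable topology of epi-convergence, and use the following facts \cite[7.2, 7.6, 7.17, 7.58, 11.34]{RoWe98}.
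\begin{itemize}
\item Every sequence of convex functions $\psi_n\geq0$ with a common zero has a subsequence which epi-converges to a proper lower semicontinuous convex function.
\item If proper lower semicontinuous convex functions $\psi_n$ epi-converge to a proper $\psi$, then $\liminf_n\psi_n(y_n)\geq\psi(y)$ whenever $y_n\to y$, the convergence is locally uniform in the interior of $\dom\psi$, and $\psi_n^*$ epi-converges to $\psi^*$.
\end{itemize}
In particular a convergent sequence in $\Psi$ has bounded values and subgradients at any point of $I$, and hence a common minorant $-M(1+|y|)$.

We say that $p\in\cP_2^x$ is \emph{$(\psi,x)$-optimal} if it attains the infimum in \eqref{eq:phi}. The first lemma is essentially contained in \cite{BBST23}; we prove it in the form needed here.

\begin{lemma}\label{le:point}
Let $\psi\in\Psi$ and $v:=\psi^*$.
\begin{enumerate}
\item For all $x\in I$ and $\zeta\in\R^d$,
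\begin{equation}\label{eq:fenchel}
\varphi^\psi(x)\geq\ip x\zeta-\E v(\zeta+Z).
\end{equation}
If $\varphi^\psi>-\infty$ at some point of $I$, then $v$ is finite, and there is a Borel map $\zeta^\psi:I\to\R^d$ such that both sides are finite and equal for $\zeta=\zeta^\psi(x)$.
\item For $x\in I$, a law $p\in\cP_2^x$ is $(\psi,x)$-optimal if and only if $v$ is finite and $p$ is the law of $Y=\nabla v(\zeta+Z)$ for some $\zeta$. Then $\mcov(p,\gamma)=\E\ip YZ$, and one may take $\zeta=\zeta^\psi(x)$, so $p$ is unique. Moreover $p$ determines $\psi$ up to an affine function.
\item Every Bass transport has exactly one potential in $\Psi_0$. This potential determines the transport and is infinite off $C$. For $\rho\in\MT(\mu,\nu)$, we have $\cD_\rho(\psi)=P(\rho)$ if and only if $\rho$ is a Bass transport with potential $\psi$.
\end{enumerate}
\end{lemma}

From now on potentials are taken in $\Psi_0$. The next lemma supplies what is needed for the direct method.

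\begin{lemma}\label{le:direct}
Let $\pi\in\MT(\mu,\nu)$.
\begin{enumerate}
\item\label{it:hull} If $\psi$ is admissible and $J_\pi(\psi)<\infty$, then its lower semicontinuous hull $\bar\psi$ lies in $\Psi$ and equals $\psi$ on $I$. Moreover $R(\psi)=R(\bar\psi)$, and $J_\rho(\psi)=J_\rho(\bar\psi)+\nu(\psi-\bar\psi)$ for all $\rho\in\MT(\mu,\nu)$.
\item\label{it:weaklsc} If transports $\rho^n$ from $\mu$ have bounded second moments and converge weakly to $\rho$, then $\rho$ is a transport from $\mu$, $P(\rho)\geq\limsup_nP(\rho^n)$, and $J_\rho(\psi)\leq\liminf_nJ_{\rho^n}(\psi)$ for all $\psi\in\Psi$.
\item\label{it:joint} If $\psi_n\to\psi$ in $\Psi$, and $\rho^n,\rho$ are transports from $\mu$ with $\dd(\rho^n,\rho)\to0$, then $J_\rho(\psi)\leq\liminf_nJ_{\rho^n}(\psi_n)$ and $R(\psi)\leq\liminf_nR(\psi_n)$.
\item\label{it:compact} If $\pi$ is spanning, then $\{\psi\in\Psi_0:J_\pi(\psi)\leq M\}$ is compact for every $M<\infty$.
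\end{enumerate}
\end{lemma}

By item \ref{it:hull}, only functions in $\Psi_0$ matter in the definitions of $D_\pi$ and of $\preceq$. The key step towards Theorem \ref{th:dual} is the following first order condition.

\begin{lemma}\label{le:foc}
Let $\pi\in\MT(\mu,\nu)$, and let $\psi\in\Psi_0$ minimise $\cD_\pi$. Then $\psi$ is the potential of some $\beta\in\cB(\mu,\nu)$ with $\beta\preceq\pi$ and $P(\beta)=D_\pi$.
\end{lemma}

Optimality can be lost when the marginals vary \cite[Theorem 1.5]{BHP26}. The Bass structure, however, survives as soon as the potentials converge.

\begin{lemma}\label{le:closed}
Let $\psi_n\to\psi$ in $\Psi_0$. Let $\beta^n$ be transports from $\mu$ whose second marginals have bounded second moments and converge weakly to $\nu$. Suppose that $\beta^n_x$ is $(\psi_n,x)$-optimal for all $x$ in a Borel set $A_n\subseteq I$, where $\mu(A_n)\to1$. Then $\psi$ is the potential of some $\beta\in\cB(\mu,\nu)$, and $\dd(\beta^n,\beta)\to0$ and $P(\beta^n)\to P(\beta)$.
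\end{lemma}

For Theorem \ref{th:arc} we also use a variant of the approximation lemma \cite[Lemma 2]{ScSi25}.

\begin{lemma}\label{le:approx}
For every $\kappa\in\MT(\mu,\nu)$ there are $\kappa^j\in\MT(\mu,\nu^j)$, with $\nu^j(I)=1$, such that $\cW_2(\nu^j,\nu)\to0$, $P(\kappa^j)\to P(\kappa)$, and $J_{\kappa^j}$ is finite on all of $\Psi$.
\end{lemma}

Proposition \ref{pr:bad} rests on an explicit instance of the phenomenon discovered in \cite[Lemma 1.4]{BHP26}, with two further properties.

\begin{lemma}\label{le:spiral}
There are $\mu\leq_c\nu$ on $\R^2$ with finite second moments, $\pi^0,\pi^1\in\MT(\mu,\nu)$ and a convex $\chi:\R^2\to\R$ such that:
\begin{enumerate}
\item $J_{\pi^0}(\chi)=0$ and $J_{\pi^1}(\chi)<\infty$;
\item for some atom $x_0$ of $\mu$, the convex hull of the atoms of $\pi^1_{x_0}$ is $\R^2$;
\item for some $y_*$ with $\mu(\{y_*\})=0$, the only $p\in\cP_2^{y_*}$ with $p(\chi)=\chi(y_*)$ is $\delta_{y_*}$.
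\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:dual}]
If $\rho\preceq\pi$, then \eqref{eq:weak} gives $P(\rho)\leq D_\rho\leq D_\pi$. The set of such $\rho$ is convex. Moreover $\mcov(\cdot,\gamma)$ is strictly concave: by Brenier's theorem, a mixture of two optimal couplings is optimal only if it is induced by a map of the Gaussian variable, and then the two couplings coincide. So there is at most one maximiser in item \ref{it:duality}.

\medskip
\emph{We first treat the case in which the dual problem is attained.} If (a) holds, there is a minimiser in $\Psi_0$. By Lemma \ref{le:foc}, any such minimiser is the potential of a Bass transport $\beta\preceq\pi$ with $P(\beta)=D_\pi$. This proves item \ref{it:duality} for such $\pi$, with $\sB(\pi)=\beta$. It also proves (b) and the uniqueness in item \ref{it:conv}.

If (c) holds, then $J_\rho\leq\cD_\pi$. By Lemma \ref{le:direct}, $\cD_\pi$ is then lower semicontinuous with compact sublevel sets in $\Psi_0$, which gives (a). Finally, (b) implies (c) because Bass transports are spanning.

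If $\beta$ is a Bass transport with potential $\psi$, then $P(\beta)\leq D_\beta\leq\cD_\beta(\psi)=P(\beta)$. Hence $\sB(\beta)=\beta$, and item \ref{it:onto} follows.

\medskip
\emph{Next we prove item \ref{it:duality} for arbitrary $\pi$.} By Lemma \ref{le:direct}, the sets
\[
\{\rho\in\MT(\mu,\nu):P(\rho)\geq D_\pi,\ J_\rho(\chi)\leq J_\pi(\chi)\},\qquad\chi\in\Psi,
\]
are weakly compact. It suffices to show that finitely many of them, indexed by $\chi_1,\dots,\chi_k$, have a common point.

Take a closed ball $U\subseteq I$ with $\mu(U)>0$ and a sequence $(y_l)$ dense in $I$. For each $l$, choose $r_l>0$ so small that $x-r_l(y_l-x)\in I$ for all $x\in U$. For $x\in U$ let $\kappa^l_x$ be the law with barycentre $x$ carried by this point and $y_l$, and put $\kappa^l_x=\delta_x$ for $x\notin U$. Each $J_{\kappa^l}$ is finite on $\Psi$. So there is a convex combination $\kappa=\sum_lw_l\kappa^l$, with all $w_l>0$, such that $J_\kappa$ is finite at $q,\chi_1,\dots,\chi_k$.

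For $\eps\in(0,1)$ let $\pi^\eps:=(1-\eps)\pi+\eps\kappa$. Its second marginal lies in $\cP_2$ and generates the same set $C$, and $\pi^\eps$ is spanning. The previous step applies, and gives
\[
P(\sB(\pi^\eps))=D_{\pi^\eps}\geq(1-\eps)D_\pi,\qquad
J_{\sB(\pi^\eps)}(\chi_i)\leq J_\pi(\chi_i)+\eps J_\kappa(\chi_i).
\]
By Lemma \ref{le:direct}, any weak cluster point of $\sB(\pi^\eps)$ as $\eps\downarrow0$ is the required common point.

\medskip
\emph{We turn to the convergence in item \ref{it:conv}.} We may assume that all $\cD_\pi(\psi_n)$ are finite and, after adding affine functions, that $\bar\psi_n\in\Psi_0$. By Lemma \ref{le:direct}, $(\bar\psi_n)$ is also optimising and $\nu(\psi_n-\bar\psi_n)\to0$. Compactness and uniqueness of the minimiser give $\bar\psi_n\to\psi_\pi$ in $\Psi_0$. Since $\psi_n\geq\bar\psi_n$ with equality on $I$, and $\psi_\pi=\infty$ off $C$, we get pointwise convergence on $I\cup C^c$.

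For the convergence in measure we follow the scheme of \cite{ScSi25}. Given a compact $K\subseteq I$, let $\nu^K:=\int_K\pi_x\,\mu(dx)$ and write
\[
\cD_\pi(\psi)=\Big(\nu^K(\psi)-\int_K\psi\,d\mu\Big)+\int_{K^c}\big(\pi_x(\psi)-\psi(x)\big)\,\mu(dx)+R(\psi).
\]
The first two terms are Jensen gaps of transports from $\mu$, so all three are lower semicontinuous on $\Psi$. Along $(\bar\psi_n)$ their sum converges to its finite value at $\psi_\pi$, and hence so does each term. Thus $\nu^K(\bar\psi_n)\to\nu^K(\psi_\pi)<\infty$. Also $(\psi_\pi-\bar\psi_n)^+\to0$ pointwise, and in $L^1(\nu^K)$ thanks to the common minorant. Therefore $\bar\psi_n\to\psi_\pi$ in $L^1(\nu^K)$. The positive measure $\nu-\nu^K$ has mass $\mu(K^c)$, which can be made arbitrarily small. So $\bar\psi_n$, and with it $\psi_n$, converges to $\psi_\pi$ in $\nu$-measure.

\medskip
\emph{It remains to prove item \ref{it:local}.} Let $\pi^j(dx,dy):=\mu_j(dx)\pi_x(dy)$. There is $j_0$ such that, for $j\geq j_0$, $\nu_j$ generates the set $C$ and $\pi^j$ is spanning. Every $\chi\in\Psi$ is bounded on $K_j$, so $J_\rho(\chi)=\nu_j(\chi)-\mu_j(\chi)$ for all $\rho\in\MT(\mu_j,\nu_j)$. The constraint $\rho\preceq\pi^j$ is therefore void, and $\sigma^j=\sB(\pi^j)$ is a Bass transport. Its potential $\psi_j$ minimises
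\[
F_j(\psi):=\int_{K_j}\big(\pi_x(\psi)-\varphi^\psi(x)\big)\,\mu(dx),
\]
with minimum $\mu(K_j)D(\mu_j,\nu_j)$.

The $F_j$ are lower semicontinuous and increase to $\cD_\pi$, and $F_{j_0}$ has compact sublevel sets in $\Psi_0$. For $j_0\leq i\leq j$ we have $F_i(\psi_j)\leq F_j(\psi_j)\leq D_\pi$. So $(\psi_j)$ is relatively compact, and each cluster point $\psi$ satisfies
\[
\cD_\pi(\psi)=\sup_iF_i(\psi)\leq\lim_jF_j(\psi_j)\leq D_\pi .
\]
Hence $\psi_j\to\psi_\pi$ and $D(\mu_j,\nu_j)\to D_\pi$. To conclude, apply Lemma \ref{le:closed} to the elements of $\MT(\mu,\nu)$ with kernel $\sigma^j_x$ on $K_j$ and $\pi_x$ elsewhere.
\end{proof}

The obvious candidate for the path in Theorem \ref{th:arc} is $t\mapsto\sB((1-t)\beta+t\sbm)$. But the potential of $\beta$ may have infinite Jensen gap under $\sbm$, and then nothing ensures continuity at $t=0$. We therefore replace $\sbm$ by the transports of Lemma \ref{le:approx}, at the price of perturbing $\nu$. Before removing the perturbation we reparametrise by the value, and this prevents jumps in the limit.

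\begin{proof}[Proof of Theorem \ref{th:arc}]
Write $s_0:=P(\beta)$ and $D:=D(\mu,\nu)$. If $s_0=D$, then $\beta=\sbm$ and the path is trivial, so let $s_0<D$. Apply Lemma \ref{le:approx} to $\kappa=\sbm$, and set
\[
\pi^{j,t}:=(1-t)\beta+t\kappa^j,\qquad m_j(t):=D_{\pi^{j,t}},\qquad t\in[0,1).
\]
The second marginal $(1-t)\nu+t\nu^j$ generates the set $C$, and $\pi^{j,t}$ is spanning. So Theorem \ref{th:dual} applies to it, with the same space $\Psi_0$.

\medskip
\emph{We first construct approximate paths.} We have $\cD_{\pi^{j,t}}=(1-t)J_\beta+tJ_{\kappa^j}+R$, and $J_{\kappa^j}$ is finite on $\Psi$. Hence, for $\psi\in\Psi_0$, the function $t\mapsto\cD_{\pi^{j,t}}(\psi)$ is either finite and affine on $[0,1)$ or identically infinite there. So $m_j$ is finite, concave and upper semicontinuous, and thus continuous on $[0,1)$. By Theorem \ref{th:dual} and \eqref{eq:weak},
\begin{equation}\label{eq:mj}
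m_j(0)=s_0,\qquad m_j(t)\geq(1-t)s_0+tP(\kappa^j).
\end{equation}
Let $s\in[s_0,D)$. For all large $j$ we have $P(\kappa^j)>s$, so we can define
\[
t_j(s):=\min\{t\in[0,1):m_j(t)=s\},\qquad\beta^{j,s}:=\sB\big(\pi^{j,t_j(s)}\big).
\]
Then $t_j$ is increasing, $\beta^{j,s_0}=\beta$ and $P(\beta^{j,s})=s$. Let $\psi^{j,s}$ be the potential of $\beta^{j,s}$. We claim that
\begin{equation}\label{eq:keyj}
\cD_{\beta^{j,s}}(\psi^{j,s'})\leq s'\qquad\text{for }s_0\leq s\leq s'<\min\{D,P(\kappa^j)\}.
\end{equation}
Indeed, the affine function $\ell(t):=\cD_{\pi^{j,t}}(\psi^{j,s'})$ equals $s'$ at $t_j(s')$. It dominates $m_j$, so by \eqref{eq:mj} it exceeds $s'$ for $t$ near $1$. Hence $\ell$ is increasing. Since $\beta^{j,s}\preceq\pi^{j,t_j(s)}$, the left side of \eqref{eq:keyj} is at most $\ell(t_j(s))\leq\ell(t_j(s'))=s'$.

\medskip
\emph{Next we let $j\to\infty$.} By \eqref{eq:keyj} with $s=s_0$, all the potentials lie in the compact metrisable set
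\[
\mathcal K:=\{\psi\in\Psi_0:J_\beta(\psi)\leq D\}.
\]
Fix a free ultrafilter on $\mathbb N$, and for each $s\in[s_0,D)$ let $\psi^s$ be the limit of $(\psi^{j,s})_j$ along it. For any two values $s\leq s'$ there is then an ordinary subsequence along which both $\psi^{j,s}\to\psi^s$ and $\psi^{j,s'}\to\psi^{s'}$.

Whatever the behaviour of $t_j(s)$, the second marginals of $\beta^{j,s}$ converge to $\nu$ in $\cW_2$. By Lemma \ref{le:closed}, $\psi^s$ is the potential of some $\beta^s\in\cB(\mu,\nu)$ with $P(\beta^s)=s$, and $\dd(\beta^{j,s},\beta^s)\to0$ along the subsequence. In particular $\beta^{s_0}=\beta$. By item \ref{it:joint} of Lemma \ref{le:direct}, \eqref{eq:keyj} passes to the limit:
\begin{equation}\label{eq:key}
\cD_{\beta^s}(\psi^{s'})\leq s'\qquad\text{for }s\leq s' .
\end{equation}
Let $\psi^D\in\mathcal K$ be a cluster point of $\psi^s$ as $s\uparrow D$. By Lemma \ref{le:closed} it is the potential of a Bass transport $\beta^D$ of value $D$, so $\beta^D=\sbm$. By lower semicontinuity, \eqref{eq:key} holds on all of $[s_0,D]$.

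\medskip
\emph{We now show that the path is continuous.} Let $s_n\to s$. By compactness we may assume that $\psi^{s_n}\to\tilde\psi\in\mathcal K$ and that all $s_n$ lie on the same side of $s$. By Lemma \ref{le:closed}, $\tilde\psi$ is the potential of some $\tilde\beta\in\cB(\mu,\nu)$ with $\dd(\beta^{s_n},\tilde\beta)\to0$ and $P(\tilde\beta)=s$. From \eqref{eq:key} and Lemma \ref{le:direct} we get
\[
\cD_{\beta^s}(\tilde\psi)\leq s=P(\beta^s)\quad\text{if }s_n\geq s,
\qquad
\cD_{\tilde\beta}(\psi^s)\leq s=P(\tilde\beta)\quad\text{if }s_n\leq s .
\]
In either case equality holds in \eqref{eq:weak}. By Lemma \ref{le:point}, $\tilde\psi=\psi^s$ and $\tilde\beta=\beta^s$. This proves continuity.

\medskip
\emph{Finally we draw the consequences.} For an irreducible pair, $\cB(\mu,\nu)$ contains $\sbm$ \cite{BBST23}. Path-connectedness is now clear, and the dichotomy follows because the path is injective. If $\cB(\mu,\nu)=\{\sbm\}$ and $\pi$ is spanning, then $\sbm=\sB(\pi)\preceq\pi$. Conversely, a Bass transport $\beta$ is spanning, and $\sbm\preceq\beta$ implies $\beta=\sB(\beta)=\sbm$.
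\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bad}]
Take the objects of Lemma \ref{le:spiral}. For $\eta\in(0,1)$ and $t\in(0,1]$ set
\begin{gather*}
\mu_\eta:=\eta\mu+(1-\eta)\delta_{y_*},\qquad\nu_\eta:=\eta\nu+(1-\eta)\delta_{y_*},\\
\pi^{\eta,t}:=\eta\big((1-t)\pi^0+t\pi^1\big)+(1-\eta)\delta_{(y_*,y_*)}\in\MT(\mu_\eta,\nu_\eta).
\end{gather*}
As $\pi^{\eta,t}$ is spanning, $\sB(\pi^{\eta,t})$ is a Bass transport, and so $(\mu_\eta,\nu_\eta)$ is irreducible. The Jensen gap of $\chi$ under $\sB(\pi^{\eta,t})$ is at most $tJ_{\pi^1}(\chi)$. Hence every weak cluster point $\rho$ as $t\downarrow0$ has $J_\rho(\chi)=0$, and so $\rho_{y_*}=\delta_{y_*}$. The rest of $\rho$ is then $\eta$ times an element of $\MT(\mu,\nu)$. By upper semicontinuity,
\[
\limsup_{t\downarrow0}P(\sB(\pi^{\eta,t}))\leq\eta D(\mu,\nu).
\]

It remains to see that $D(\mu_\eta,\nu_\eta)/\eta\to\infty$ as $\eta\downarrow0$. Choose a finitely supported $p\in\cP_2^{y_*}$ other than $\delta_{y_*}$, and $c>0$, such that $cp\leq\mu(\{x_0\})\pi^1_{x_0}$. For small $\eta$,
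\[
\pi^{\eta,1}+c\eta\,(\delta_{y_*}-\delta_{x_0})\otimes(p-\delta_{y_*})\in\MT(\mu_\eta,\nu_\eta).
\]
Its kernel at $y_*$ is $(1-\theta)\delta_{y_*}+\theta p$, where $\theta=c\eta/(1-\eta)$. Let $y_*+Y$ have this law, and let $y_*+e\neq y_*$ be an atom of $p$, of mass $m$. Couple $Y$ with $Z$ so that the event $A:=\{Y=e\}$ equals $\{\ip eZ>r\}$ for the appropriate $r$, and $Y,Z$ are conditionally independent given $A^c$. Since $Y$ and $Z$ are centred,
\[
\E\ip YZ=\frac{\E[\ip eZ1_A]}{1-\theta m}\geq r\theta m .
\]
Thus $D(\mu_\eta,\nu_\eta)\geq cm\eta r$, and $r\to\infty$ as $\eta\downarrow0$.
\end{proof}

\section{Proofs of lemmas}\label{se:lemmas}

We repeatedly use the following remark. If the support of a law has closed convex hull $C$, then every convex set of full measure contains $I$, because its closure contains $C$.

\begin{proof}[Proof of Lemma \ref{le:point}]
By Brenier's theorem,
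\[
\varphi^\psi(x)=\inf\big\{\E[\psi(Y)-\ip YZ]:Y\in L^2(\sigma(Z)),\ \E Y=x\big\}.
\]
So $\varphi^\psi$ is convex, and its conjugate at $\zeta$ is
\[
\sup_{Y\in L^2(\sigma(Z))}\E[\ip Y{\zeta+Z}-\psi(Y)]=\E v(\zeta+Z).
\]
To see the last equality, write $v$ as a countable supremum of functions $\ip y\cdot-\psi(y)$, and use monotone convergence with $Y$ taking finitely many values. This gives \eqref{eq:fenchel}.

We have $\varphi^\psi\leq\psi<\infty$ on the open set $I$. So if $\varphi^\psi>-\infty$ at one point of $I$, then $\varphi^\psi$ is proper and subdifferentiable on $I$. Let $\zeta^\psi(x)$ be the subgradient of least norm. It gives equality in \eqref{eq:fenchel}. In particular $v$ is finite almost everywhere, and hence everywhere.

Let $p$ be $(\psi,x)$-optimal, so that $\varphi^\psi(x)>-\infty$, and let $(Y,Z)$ attain $\mcov(p,\gamma)$. With $\zeta=\zeta^\psi(x)$ we get
\[
\E[\psi(Y)+v(\zeta+Z)-\ip Y{\zeta+Z}]=0,
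\]
so $Y=\nabla v(\zeta+Z)$ a.s. The coupling depends only on $p$. Hence $p$ determines $v$ up to a translation and a constant, and so $\psi$ up to an affine function. Conversely, let $Y=\nabla v(\zeta+Z)$ have law $p\in\cP_2^x$. Then $\psi(Y)+v(\zeta+Z)=\ip Y{\zeta+Z}$, and both summands are integrable because $\psi$ and $v$ have affine minorants. Therefore
\[
\varphi^\psi(x)\leq p(\psi)-\mcov(p,\gamma)\leq\E[\psi(Y)-\ip YZ]=\ip x\zeta-\E v(\zeta+Z)\leq\varphi^\psi(x).
\]
This proves the second item.

If $v$ generates a Bass transport, then $v^*$ is finite on the range of $\nabla v$, hence $\nu$ a.s., and so $v^*\in\Psi$. Also $\nabla v\in C$ almost everywhere. This gives $v(z)\leq v(0)+\sup_{y\in C}\ip yz$, so $v^*=\infty$ off $C$. The remaining claims follow from the second item, since $\cD_\rho(\psi)=P(\rho)$ means that $\rho_x$ is $(\psi,x)$-optimal for $\mu$ a.e.~$x$.
\end{proof}

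\begin{proof}[Proof of Lemma \ref{le:direct}]
We begin with an observation. If $\psi$ is convex and finite on $I$, and $x\in I$, then the infimum in \eqref{eq:phi} may be restricted to laws with finite support in the interior of $\dom\psi$. Indeed, let $Y\sim p\in\cP_2^x$ with $p(\psi)<\infty$, and let $\mathcal F_k$ be finite $\sigma$-fields increasing to $\sigma(Y)$. Then
\[
Y_k:=x+(1-\tfrac1k)\big(\E[Y\mid\mathcal F_k]-x\big)
\]
has such a law and converges to $Y$ in $L^2$. By Jensen's inequality, $\E\psi(Y_k)=\E\bar\psi(Y_k)\leq p(\bar\psi)\leq p(\psi)$.

\emph{Item \ref{it:hull}.} If $J_\pi(\psi)<\infty$, then $\psi$ is finite $\nu$ a.s., and hence on $I$. The domains of $\psi$ and $\bar\psi$ have the same interior, on which the two functions agree. So $\varphi^\psi=\varphi^{\bar\psi}$ on $I$, and both identities follow from \eqref{eq:standing}.

\emph{Item \ref{it:weaklsc}.} The martingale property passes to the limit by uniform integrability. The value $P(\rho)$ is the maximum of $\E\ip YZ$ over triples with $(X,Y)\sim\rho$ and $(X,Z)\sim\mu\otimes\gamma$. The optimal triples for $\rho^n$ are tight, and $\ip YZ$ is bounded in $L^{3/2}$ along them. This gives the claim on $P$. For $J$ we may assume $\psi\geq0$. Then $J_\rho(\psi)$ is the supremum of the weakly lower semicontinuous functions
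\[
\rho\mapsto\int g(x)\psi(y)\,\rho(dx,dy)-\mu(g\psi),\qquad g\in C_c(I),\quad 0\leq g\leq1 .
\]

\emph{Item \ref{it:joint}.} If $p$ has finite support in the interior of $\dom\psi$, then $p(\psi_n)\to p(\psi)$. So $\limsup_n\varphi^{\psi_n}\leq\varphi^\psi$ on $I$, and Fatou's lemma gives the claim on $R$. For $J$, pass to a subsequence which realises the lower limit and along which $\cW_1(\rho^n_x,\rho_x)\to0$ for $\mu$ a.e.~$x$. For such $x$, Skorokhod's representation, the common minorant and Fatou's lemma give $\liminf_n\rho^n_x(\psi_n)\geq\rho_x(\psi)$. Since $\psi_n(x)\to\psi(x)$, we conclude by Fatou's lemma in $x$.

\emph{Item \ref{it:compact}.} The set is closed by item \ref{it:joint}. Let $(\psi_n)$ be a sequence in it. By Fatou's lemma, $\liminf_n(\pi_x(\psi_n)-\psi_n(x))<\infty$ for $\mu$ a.e.~$x$. Fix such an $x\in I$ for which $\pi_x\in\cP_2^x$ and $\spt\pi_x$ has closed convex hull $C$. Subtracting supporting affine functions at $x$, we get $\tilde\psi_n\geq0$ with $\tilde\psi_n(x)=0$. Along a subsequence, $\pi_x(\tilde\psi_n)$ is bounded and $\tilde\psi_n$ epi-converges to some $\tilde\psi$. By Fatou's lemma $\pi_x(\tilde\psi)<\infty$, so $\tilde\psi\in\Psi$. The convergence is then pointwise on $I$. Hence the affine functions $\tilde\psi_n-\psi_n$ converge at the $d+1$ normalising points, and so $\psi_n$ converges in $\Psi_0$ along the subsequence.
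\end{proof}

\begin{proof}[Proof of Lemma \ref{le:foc}]
Since $R(\psi)<\infty$, Lemma \ref{le:point} shows that $v:=\psi^*$ is finite and provides $\zeta:=\zeta^\psi$. Let $\beta_x$ be the law of $\nabla v(\zeta(x)+Z)$. If $v$ is differentiable at $z$, then
\begin{equation}\label{eq:maxseq}
\ip z{y_\eps}-\psi(y_\eps)\to v(z)\quad\Longrightarrow\quad y_\eps\to\nabla v(z).
\end{equation}
Indeed, $\ip h{y_\eps}\leq v(z+h)-v(z)+o(1)$ uniformly in $h$, so $(y_\eps)$ is eventually bounded and its cluster points lie in $\partial v(z)$.

\medskip
\emph{The second marginal of $\beta$ is $\nu$.} We use the perturbation argument of Gangbo \cite{Ga94}. For $f\in C_b(\R^d)$ and $\eps>0$, let $v_\eps:=(\psi+\eps f)^*$ and $\psi_\eps:=v_\eps^*$. Then $|v_\eps-v|\leq\eps\|f\|_\infty$, $\psi_\eps\in\Psi$ and $\psi_\eps\leq\psi+\eps f$. Applying \eqref{eq:fenchel} to $\psi_\eps$ at $\zeta(x)$ gives
\[
0\leq\frac{\cD_\pi(\psi_\eps)-\cD_\pi(\psi)}\eps\leq\nu(f)+\int\E\Big[\frac{v_\eps-v}\eps\big(\zeta(x)+Z\big)\Big]\mu(dx).
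\]
Let $v$ be differentiable at $z$, and let $y_\eps$ attain the supremum defining $v_\eps(z)$ up to $\eps^2$. Then $y_\eps\to\nabla v(z)$ by \eqref{eq:maxseq}, and $(v_\eps-v)(z)/\eps\leq\eps-f(y_\eps)$. The reverse Fatou lemma gives $\nu(f)\geq\int\beta_x(f)\,\mu(dx)$. Replacing $f$ by $-f$ gives equality.

\medskip
\emph{The kernel $\beta_x$ has barycentre $x$.} By the previous step, $Y:=\nabla v(\zeta(x)+Z)\in L^2$ for $\mu$ a.e.~$x$. For such $x$ and $h\in\R^d$, inequality \eqref{eq:fenchel}, the convexity of $v$ and a Gaussian change of variable give
\[
\ip hx\leq\E v(\zeta(x)+h+Z)-\E v(\zeta(x)+Z)\leq\E\big[\ip hY\,e^{\ip hZ-|h|^2/2}\big].
\]
Replace $h$ by $th$, divide by $t$ and let $t\downarrow0$. We get $\ip hx\leq\ip h{\E Y}$ for all $h$, so $\E Y=x$. Thus $\beta\in\cB(\mu,\nu)$ with potential $\psi$, and $J_\beta(\psi)\leq\cD_\beta(\psi)=P(\beta)<\infty$.

\medskip
\emph{We now compare the Jensen gaps.} Let $\chi\in\Psi$ with $J_\pi(\chi)<\infty$. This time put
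\[
\xi:=\chi+q,\qquad\psi_\eps:=(1-\eps)\psi+\eps\xi,\qquad v_\eps:=\psi_\eps^*,\qquad\eps\in(0,1).
\]
The term $q$ provides the upper bounds needed for Fatou's lemma. The function $\xi^*$ grows at most quadratically, and by strong convexity the supremum defining $v_\eps(z)$ is attained at some $y_\eps$. Thus
\begin{equation}\label{eq:split}
v_\eps(z)=(1-\eps)\big(\ip z{y_\eps}-\psi(y_\eps)\big)+\eps\big(\ip z{y_\eps}-\xi(y_\eps)\big),
\end{equation}
and so
\[
\frac{v_\eps(z)-v(z)}\eps\leq\ip z{y_\eps}-\xi(y_\eps)-v(z)\leq\xi^*(z)-v(z).
\]
By Lemma \ref{le:point}, the interior of $\dom\psi$ is $I$, and $\xi$ is finite there. Hence
\[
\liminf_{\eps\downarrow0}v_\eps(z)\geq\sup_{y\in I}\big(\ip zy-\psi(y)\big)=v(z).
\]
The second bracket in \eqref{eq:split} is at most $\xi^*(z)$, so the first one converges to $v(z)$. At points of differentiability, \eqref{eq:maxseq} gives $y_\eps\to\nabla v(z)$. By lower semicontinuity of $\xi$,
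\begin{equation}\label{eq:deriv}
\limsup_{\eps\downarrow0}\frac{v_\eps(z)-v(z)}\eps\leq(\psi-\xi)(\nabla v(z)).
\end{equation}

For $x\in I$ and $g\in\Psi$ let
\[
r_x(g):=g(x)-\varphi^g(x)=\sup_{p\in\cP_2^x}\big(\mcov(p,\gamma)-p(g)+g(x)\big).
\]
This is convex in $g$ and nonnegative, and $r_x(\xi)\leq r_x(q)\leq d/2$. So $\Delta_\eps(x):=(r_x(\psi_\eps)-r_x(\psi))/\eps\leq d/2$. By \eqref{eq:fenchel},
\[
\Delta_\eps(x)\leq(\xi-\psi)(x)+\E\Big[\frac{v_\eps-v}\eps\big(\zeta(x)+Z\big)\Big].
\]
Using \eqref{eq:deriv} and the reverse Fatou lemma, first in $Z$ and then in $x$, we obtain
\[
\limsup_{\eps\downarrow0}\mu(\Delta_\eps)\leq J_\beta(\psi)-J_\beta(\xi).
\]
On the other hand, the minimality of $\psi$ gives $0\leq J_\pi(\xi)-J_\pi(\psi)+\mu(\Delta_\eps)$. Since $J_\pi(q)=J_\beta(q)<\infty$, we conclude that
\[
J_\beta(\chi)-J_\pi(\chi)\leq J_\beta(\psi)-J_\pi(\psi).
\]
The choices $\chi=0$ and $\chi=2\psi$ show that the right side is zero. Hence $\beta\preceq\pi$, and $P(\beta)=\cD_\beta(\psi)=\cD_\pi(\psi)=D_\pi$.
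\end{proof}

\begin{proof}[Proof of Lemma \ref{le:closed}]
Let $v_n:=\psi_n^*$ and $v:=\psi^*$, and fix $x\in I$. Suppose that, along a subsequence, $p_n$ is $(\psi_n,x)$-optimal and has bounded second moments. We claim that a $(\psi,x)$-optimal $p$ exists, and that along this subsequence
\begin{equation}\label{eq:pointconv}
\cW_1(p_n,p)+|\mcov(p_n,\gamma)-\mcov(p,\gamma)|\to0 .
\end{equation}
Let $\zeta_n:=\zeta^{\psi_n}(x)$, and let $U\subseteq I$ be a closed ball with centre $x$ and radius $r>0$. Then
\[
r|\zeta_n|-\sup_U\psi_n\leq v_n(\zeta_n)-\ip x{\zeta_n}\leq\E v_n(\zeta_n+Z)-\ip x{\zeta_n}\leq\mcov(p_n,\gamma)-\psi_n(x),
\]
where the third expression equals $-\varphi^{\psi_n}(x)$. So $(\zeta_n)$ and $(\E v_n(\zeta_n+Z))$ are bounded.

Pass to a further subsequence with $\zeta_n\to\zeta$. The $v_n$ epi-converge to $v$ and satisfy $v_n\geq\ip x\cdot-\psi_n(x)$, so Fatou's lemma gives $\E v(\zeta+Z)<\infty$. Hence $v$ is finite and $v_n\to v$ locally uniformly. By \cite[Theorem 24.5]{Ro70}, $\nabla v_n(\zeta_n+Z)\to\nabla v(\zeta+Z)$ a.s. This sequence is bounded in $L^2$, so it also converges in $L^1$ and weakly in $L^2$. By Lemma \ref{le:point}, the law $p$ of the limit is $(\psi,x)$-optimal and \eqref{eq:pointconv} holds along the further subsequence. As $p$ is unique, the claim follows.

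Let $M$ bound the second moments of the second marginals, and put
\[
G_{n,L}:=\{x\in A_n:\beta^n_x(|\cdot|^2)\leq L\},\qquad\text{so that}\quad\liminf_n\mu(G_{n,L})\geq1-M/L .
\]
Then $\mu$ a.e.~$x$ lies, for some $L$, in infinitely many $G_{n,L}$. By the claim, for such $x$ the law $\beta_x$ of $\nabla v(\zeta^\psi(x)+Z)$ is $(\psi,x)$-optimal.

Let $e_n(x)$ be the left side of \eqref{eq:pointconv} for $\beta^n_x$ and $\beta_x$. The claim gives $e_n1_{G_{n,L}}\to0$ a.e.~for every $L$, so $e_n\to0$ in $\mu$-measure. Fatou's lemma along a subsequence yields $\int\beta_x(|\cdot|^2)\,\mu(dx)\leq M$. Therefore $(e_n)$ is bounded in $L^2(\mu)$, and it converges to $0$ in $L^1(\mu)$. This gives both convergences. It also shows that the second marginal of $\beta$ is $\nu$, so $\beta\in\cB(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:approx}]
Let $(X,Y)\sim\kappa$, let $\mathcal F_j$ be finite $\sigma$-fields increasing to $\sigma(Y)$, and put
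\[
Y_j:=X+(1-\tfrac1j)\big(\E[Y\mid\sigma(X)\vee\mathcal F_j]-X\big).
\]
Given $X=x\in I$, this variable takes finitely many values, all in $I$. Choose a compact $K^j\subseteq I$ so large that the set $A_j$ of those $x\in K^j$ for which all these values lie in $K^j$ has $\mu(A_j)\geq1-1/j$. Let $Y_j':=Y_j$ on $\{X\in A_j\}$ and $Y_j':=X$ otherwise, and let $\kappa^j$ be the law of $(X,Y_j')$.

This is a martingale transport. Its Jensen gap is finite on $\Psi$, because elements of $\Psi$ are bounded on $K^j$. Finally $Y_j'\to Y$ in $L^2$, and $|P(\kappa^j)-P(\kappa)|\leq\sqrt d\,\|Y_j'-Y\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:spiral}]
Identify $\R^2$ with $\mathbb C$, and consider the polynomial
\[
S(T):=(T-1)(T-3)(4T^2+5T+8)=4T^4-11T^3-17T+24 .
\]
Its root $\omega:=(-5+i\sqrt{103})/8$ has $|\omega|^2=2$. Put $y_k:=\omega^k$ for $k\geq0$. As $8y_0+5y_1+4y_2=0$, the origin is interior to the triangle $y_0y_1y_2$. Multiplying by powers of $\omega$, we see that the $y_k$ have convex hull $\R^2$. For $n\geq0$ let
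\begin{align*}
p_n&:=\tfrac1{56}\big(24\delta_{y_n}+17\delta_{y_{n+1}}+11\delta_{y_{n+3}}+4\delta_{y_{n+4}}\big),\\
\sigma_n&:=24\delta_{y_n}-17\delta_{y_{n+1}}-11\delta_{y_{n+3}}+4\delta_{y_{n+4}} .
\end{align*}
Since $S(1)=S(\omega)=0$, the signed measure $\sigma_n$ annihilates affine functions. The barycentres $x_n=\omega^n(6+\omega^4)/7$ of the $p_n$ are distinct. Let
\[
m_n:=2\cdot3^{-n-1},\qquad\mu:=\sum_nm_n\delta_{x_n},\qquad\pi^0_{x_n}:=p_n,\qquad\nu:=\sum_nm_np_n .
\]
The second moments are finite because $|\omega|^2<3$.

\medskip
\emph{Construction of $\chi$.} Let $(u_k)_{k\in\mathbb Z}$ solve $4u_{k+4}-11u_{k+3}-17u_{k+1}+24u_k=0$ with $u_0=u_1=u_3=0$ and $u_2=1$. Then $u_4=0$, $u_5=17/4$ and $u_{-1}=11/24$. Moreover
\[
u_k=\frac{3^k}{118}+\frac7{34}+\operatorname{Re}(w\omega^k)
\]
for some $w\in\mathbb C$. The first two coefficients are found by evaluating $4u_{k+2}+5u_{k+1}+8u_k$ at $k=0,1$. From $u_0=u_1=0$ we get $|\operatorname{Re}w|<0.22$ and $|\operatorname{Im}w|<0.3$, so $|w|<2/5$. Thus $|w\omega^k|<7/34$ for $k\leq-2$, and $|w\omega^k|<3^k/118$ for $k\geq6$. It follows that $u_k>0$ for all $k\notin\{0,1,3,4\}$.

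The affine functions $a_n(y):=-118\cdot3^n\big(\frac7{34}+\operatorname{Re}(w\omega^{-n}y)\big)$ satisfy
\[
3^k-a_n(y_k)=118\cdot3^n\,u_{k-n}\geq0 .
\]
So $\chi:=\sup_{n\geq0}a_n$ has $\chi(y_k)=3^k$, and is therefore finite on $\R^2$. It equals $a_n$ on $\spt p_n$. Hence $p_n(\chi)=a_n(x_n)\leq\chi(x_n)$, and $J_{\pi^0}(\chi)=0$.

Let $y_*:=y_4$. The functions $a_0,a_1,a_3$ all touch $\chi$ at $y_*$. So any $p\in\cP_2^{y_*}$ with $p(\chi)=\chi(y_*)$ is carried by $\{a_0=a_1=a_3\}$. Now $a_0-a_1$ vanishes at $y_1$ but not at $y_3$, while $a_0-a_3$ vanishes at $y_3$ but not at $y_1$. Their zero sets are thus distinct lines through $y_*$, and $p=\delta_{y_*}$. In particular $y_*$ is none of the $x_n$.

\medskip
\emph{Construction of $\pi^1$.} Fix $k\geq0$. Choose a law $p$ with barycentre $x_0$ which is carried by finitely many $y_i$ and charges $y_k$, and let $\tau:=p-p_0$. The real polynomial $\sum_i\tau(\{y_i\})T^i$ vanishes at $1$, $\omega$ and $\bar\omega$. Its quotient by $S$ is therefore a rational function with at most a simple pole, at $3$. Expanding the quotient as $\sum_nc_nT^n$, we get
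\[
\tau=\sum_{n\geq0}c_n\sigma_n,\qquad c_n=O(3^{-n}).
\]
For $\eps>0$ define
\[
\rho^k_{x_n}:=p_n+\frac\eps{m_n}\big(1_{\{n=0\}}\tau-c_n\sigma_n\big).
\]
The ratios $c_n/m_n$ are bounded and $|\sigma_n|=56p_n$. So for small $\eps$ these measures are nonnegative, and $\rho^k_{x_0}$ charges $y_k$. Their masses and barycentres, and the second marginal, are those of $\pi^0$. Hence $\rho^k\in\MT(\mu,\nu)$.

For $n\geq1$ the law $\rho^k_{x_n}$ is carried by $\spt p_n$, so it does not contribute to the Jensen gap of $\chi$. Since $\rho^k_{x_0}$ has finite support, $J_{\rho^k}(\chi)<\infty$. We take $\pi^1:=\sum_k\lambda_k\rho^k$, with strictly positive weights which sum to one and satisfy $\sum_k\lambda_kJ_{\rho^k}(\chi)<\infty$.
\end{proof}

\end{document}
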